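# Counting Strict Winners Suffices To Prove Power-Seeking Tendencies

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent that tends to keep its options open may also tend to resist shutdown. Turner and Tadepalli [2022] prove such a tendency for retargetable decision-makers, and deduce it for every decision-maker guided only by expected utilities: if one option set contains $n$ copies of another, it is favored at least $n$ times as often across permutations of the utility function. Their deduction passes through four lemmas. We replace it with one observation: among $n+1$ interchangeable option sets, each is the strict favorite equally often. The resulting proof takes two short paragraphs, keeps the full generality of the theorem, and also gives their results on seven decision rules and on average-optimal policies.

## 1 Introduction

Power-seeking is central to several arguments about risk from advanced AI [Carlsmith, 2022]. Turner et al. [2021] show that symmetries of a Markov decision process (MDP) can make optimal policies favor larger sets of options. Turner and Tadepalli [2022], cited below as TT, drop the optimality requirement and quantify the tendency.

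TT's main result has two parts. Their Theorem 3.6 says that an $n$-retargetable function favors one option over another by a ratio of at least $n$ to $1$. Their Theorem A.13 says that decision-makers guided by expected utility have this tendency. We prove both from the definitions.

The first part is already a direct count, since retargetability amounts to supplying an injection. We write that count in two sentences (Theorem 3.3) and claim no new idea for it. The work in TT's argument lies in showing that a decision-maker is retargetable, especially in showing that different permutations never produce the same parameter.

**Our simplification is to remove that work.** We sort parameters by which copy of the small option set scores strictly highest. These classes are disjoint by definition and equally large by symmetry. Theorems 3.4 and 4.3 together form a complete proof of TT's Theorem A.13, and use neither retargetability nor any of TT's lemmas.

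Section 2 illustrates the idea, sections 3 and 4 give the proofs, and section 5 treats MDPs. The appendices contain two extensions that the main proofs do not need.

## 2 Strict winners in a three-outcome game

In TT's Pac-Man example, the game ends at a ghost, an apple, or a cherry. Let $A$ consist of the ghost and $B$ of the two fruits. Suppose an agent picks its best, middle, and worst outcomes with probabilities $0.6$, $0.3$, and $0.1$. Call an outcome the *winner* if it is strictly more likely than each other outcome.

| Utilities (ghost, apple, cherry) | Probabilities | Winner | Likelier set |
|---|---|---|---|
| 10, 5, 0 | **.6**, .3, .1 | ghost | $A$ |
| 10, 0, 5 | **.6**, .1, .3 | ghost | $A$ |
| 5, 10, 0 | .3, **.6**, .1 | apple | $B$ |
| 0, 10, 5 | .1, **.6**, .3 | apple | $B$ |
| 5, 0, 10 | .3, .1, **.6** | cherry | $B$ |
| 0, 5, 10 | .1, .3, **.6** | cherry | $B$ |

*Table 1: Each outcome wins for two of the six permuted utility functions.*

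For $A$ to be likelier than $B$, the ghost must win. Whenever a fruit wins, $B$ is likelier than $A$. Each outcome wins equally often, so $B$ is favored at least twice as often as $A$. This reasoning does not depend on the particular probabilities, and ties do no harm.

## 3 Formal notions of tendencies and winners

Let $\Theta$ be a subset of a set on which the symmetric group $S_d$ acts. Let $f:\{A,B\}\times\Theta\to\mathbb R$, and let $n$ be a positive integer.

**Definition 3.1** (Orbit-level tendency; TT Definitions 3.1–3.2). An *orbit* is a set $O=(S_d\cdot\theta)\cap\Theta$ with $\theta\in\Theta$. It is finite. Put

$$O_A=\{\theta\in O: f(A\mid\theta)>f(B\mid\theta)\},\qquad O_B=\{\theta\in O: f(B\mid\theta)>f(A\mid\theta)\}.$$

We write $f(B\mid\theta)\ge^n_{\mathrm{most}:\Theta}f(A\mid\theta)$ if $|O_B|\ge n|O_A|$ for every orbit $O$.

**Definition 3.2** (Retargetability; TT Definition 3.5). The function $f$ is *$n$-retargetable from $A$ to $B$* if each orbit $O$ admits $\phi_1,\dots,\phi_n\in S_d$ such that, for all $\theta,\theta'\in O_A$, we have $\phi_i\theta\in O_B$ for every $i$, and $\phi_i\theta\ne\phi_j\theta'$ whenever $i\ne j$.

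**Theorem 3.3** (Retargetability gives a tendency; TT Theorem 3.6). *If $f$ is $n$-retargetable from $A$ to $B$, then $f(B\mid\theta)\ge^n_{\mathrm{most}:\Theta}f(A\mid\theta)$.*

*Proof.* The map $(i,\theta)\mapsto\phi_i\theta$ sends $\{1,\dots,n\}\times O_A$ into $O_B$. It is injective, because the image determines $i$ by hypothesis, and applying $\phi_i^{-1}$ then recovers $\theta$. ∎

The next criterion has no distinctness condition to verify.

**Theorem 3.4** (Interchangeable scores give a tendency). *Let $\Theta$ be closed under $S_d$. Suppose there are scores $s_0,\dots,s_n:\Theta\to\mathbb R$ and permutations $\phi_1,\dots,\phi_n\in S_d$ such that, for all $\theta\in\Theta$ and $i=1,\dots,n$:*

1. ***Bounds.*** *$f(A\mid\theta)\le s_0(\theta)$ and $s_i(\theta)\le f(B\mid\theta)$.*
2. ***Symmetry.*** *Replacing $\theta$ by $\phi_i\theta$ swaps the values of $s_0$ and $s_i$ and leaves the other scores unchanged.*

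*Then $f(B\mid\theta)\ge^n_{\mathrm{most}:\Theta}f(A\mid\theta)$.*

*Proof.* Fix an orbit $O$. Let $W_j$ be the set of $\theta\in O$ at which $s_j$ strictly exceeds every other score. These sets are disjoint, and by item 2, $\phi_i$ injects $W_0$ into $W_i$. Item 1 gives two inclusions for $i\geq1$:

- On $O_A$ we have $s_0\ge f(A\mid\cdot)>f(B\mid\cdot)\ge s_i$ for all such $i$, so $O_A\subseteq W_0$.
- On $W_i$ we have $f(B\mid\cdot)\ge s_i>s_0\ge f(A\mid\cdot)$, so $W_i\subseteq O_B$.

Hence $|O_B|\ge\sum_{i=1}^n|W_i|\ge n|W_0|\ge n|O_A|$. ∎

## 4 Tendencies for decisions based on expected utility

Now let $S_d$ permute the coordinates of $\mathbb R^d$. An option $x\in\mathbb R^d$ has expected utility $x^\top u$ under the utility function $u\in\mathbb R^d$.

**Definition 4.1** (Copies; TT Definition A.7). For $A,B\subseteq\mathbb R^d$, the set $B$ *contains $n$ copies of $A$* via involutions $\phi_1,\dots,\phi_n\in S_d$ if the sets $B_i=\phi_iA$ lie in $B$ and $\phi_iB_j=B_j$ for distinct $i,j\in\{1,\dots,n\}$.

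Write $B_0=A$. Then $\phi_i$ swaps $B_0$ with $B_i$ and preserves the other copies. The copies may overlap or coincide.

**Definition 4.2** (EU-determined functions; TT Definition A.12). A function $h(X,C\mid u)$ of sets $X,C\subseteq\mathbb R^d$ and $u\in\mathbb R^d$ is *EU-determined* if it depends only on the multisets $[x^\top u]_{x\in X}$ and $[c^\top u]_{c\in C}$, including their cardinalities.

**Theorem 4.3** (EU-determined decisions have tendencies; TT Theorem A.13). *Let $A,B,C\subseteq\mathbb R^d$, and let $B$ contain $n$ copies of $A$ via involutions with $\phi_iC=C$. Let $h$ be EU-determined. Suppose $p(X\mid u)=h(X,C\mid u)$ is nondecreasing in $X$, as it is when it gives the probability of selecting an element of $X$. Then*

$$p(B\mid u)\ge^n_{\mathrm{most}:\mathbb R^d}p(A\mid u).$$

*Proof.* Apply Theorem 3.4 with $s_j(u)=p(B_j\mid u)$. The bounds hold because $B_0=A$ and $B_i\subseteq B$. Since $x^\top(\phi u)=(\phi^{-1}x)^\top u$, Definition 4.2 gives

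$$p(X\mid\phi u)=p(\phi^{-1}X\mid u)\qquad\text{whenever }\phi C=C.\tag{1}$$

So $\phi_i$ permutes the scores just as it permutes the copies, which is the required symmetry. ∎

This completes the proof of both parts of the main result.

The same scores handle uncertainty about $u$. For a Borel probability distribution $\mathcal D\in\Delta(\mathbb R^d)$, let $\phi\mathcal D$ be the law of $\phi u$ when $u\sim\mathcal D$, and put $p(X\mid\mathcal D)=\mathbb E_{u\sim\mathcal D}\,p(X\mid u)$.

**Corollary 4.4** (Seven decision rules; TT Proposition A.11). *Let $C$ be finite and nonempty, let $A,B\subseteq C$, and let $B$ contain $n$ copies of $A$ via involutions preserving $C$. For $X\subseteq C$, define $p(X\mid u)$ by any one of these rules:*

1. ***Optimality:*** *the indicator that $X$ contains a maximizer of $c^\top u$ over $C$.*
2. ***Random optimal choice:*** *the fraction of those maximizers that lie in $X$.*
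3. ***Anti-optimality:*** *the indicator that $X$ contains a minimizer.*
4. ***Boltzmann choice:*** *$\sum_{x\in X}e^{x^\top u/T}\big/\sum_{c\in C}e^{c^\top u/T}$, where $T>0$.*
5. ***Best of $k$:*** *the expected value of rule 2 on the set of options seen in $k$ independent uniform draws from $C$.*
6. ***Satisficing:*** *the fraction of $\{c\in C:c^\top u\ge t\}$ that lies in $X$, or $0$ if that set is empty.*
7. ***Quantilizing:*** *the probability of $X$ under the top $q$-fraction of the uniform distribution on $C$, where $0<q\le1$ and options tied at the cutoff are treated equally.*

*Then $p(B\mid\mathcal D)\ge^n_{\mathrm{most}:\Delta(\mathbb R^d)}p(A\mid\mathcal D)$. Point masses give the statement for individual utility functions.*

*Proof.* Each rule takes values in $[0,1]$ and is nondecreasing in $X$. Each sees an option only through its expected utility and its membership in $X$, so each satisfies (1). Rule 4 is continuous in $u$. The others depend only on the signs of finitely many affine functions $(c-c')^\top u$ and $c^\top u-t$, so they are Borel.

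Taking expectations preserves monotonicity and (1). Apply Theorem 3.4 with $s_j(\mathcal D)=p(B_j\mid\mathcal D)$. ∎

## 5 Tendencies for average-optimal policies

Let $C\subseteq\mathbb R^d$ be a finite nonempty set of nonnegative vectors. Let $\mathrm{ND}(C)$ consist of the elements that uniquely maximize $c^\top u$ over $C$ for some $u$. For $X\subseteq C$, let $f(X\mid\mathcal D)$ be the probability, for $u\sim\mathcal D$, that $X$ contains a maximizer over $C$.

When $C$ is the set of recurrent state distributions available from a state of a finite MDP, $f$ is the average optimality probability, in the form used in TT's proof. The involutions need not preserve $C$ in this setting, but Theorem 3.4 lets us compute the scores on a smaller set.

**Theorem 5.1** (Average-optimal policies favor larger sets; TT Theorem D.11). *Let $A,B\subseteq C$, and let $B$ contain $n$ copies of $A$. Suppose every vector in $K=\mathrm{ND}(C)\setminus(A\cup B)$ is orthogonal to every vector in $A\cup B$. Then $f(B\mid\mathcal D)\ge^n_{\mathrm{most}:\Delta(\mathbb R^d)}f(A\mid\mathcal D)$.*

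*Proof.* Let $U=B_0\cup\dots\cup B_n$, and let $S$ be the union of the supports of its vectors. Each $\phi_i$ preserves $U$, and hence $S$. Redefine $\phi_i$ to be the identity outside $S$. Its action on $U$ is unchanged. It now fixes every vector in $K$, because orthogonal nonnegative vectors have disjoint supports. Thus it preserves $C'=U\cup K$.

Let $s_j(\mathcal D)$ be the probability that $B_j$ contains a maximizer over $C'$. These scores have the required symmetry, by (1) for the optimality rule on $C'$. Also $f(A\mid\mathcal D)\le s_0(\mathcal D)$, since $A\subseteq C'\subseteq C$.

If $B_i$ with $i\ge1$ contains a maximizer over $C'$, then $B$ contains a maximizer over $B\cup C'\supseteq\mathrm{ND}(C)$. The maxima over $\mathrm{ND}(C)$ and $C$ are equal: both are continuous in $u$, and they agree off the finitely many hyperplanes where two options tie. So $B$ contains a maximizer over $C$. Hence $s_i(\mathcal D)\le f(B\mid\mathcal D)$, and Theorem 3.4 applies. ∎

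## 6 Discussion

### 6.1 Prior work

The closest proof is TT's own, which also appears in Turner's [2022] thesis. It reaches Theorem A.13 through Lemmas B.11, B.10, B.9, and B.7, followed by Theorem 3.6. Lemma B.7 has four hypotheses. Its proof uses a six-step chain of comparisons to show that the preference reverses, and a ten-step chain to derive a contradiction from two permutations having a common image. Theorem 3.4 replaces both chains with the definition of the sets $W_j$. In section 5, it also removes the need for TT's Lemmas B.1 and D.5 and the results they import from Turner et al. [2021].

We keep TT's definitions, their copy-swapping involutions, and the invariance (1). Restricting a permutation to a support, as in section 5, also comes from their proof.

The winner idea has precedents. It is classical that exchangeable quantities are equally likely to be the strict maximum. TT's ten-step chain implicitly compares two copies, and their bandit analysis distinguishes swaps by the arm that is favored. Krakovna and Kramár [2023, Theorem 2] distinguish swaps by where the largest reward lands. Our contribution is to compare the scores of whole copies, which makes this idea the entire proof for arbitrary EU-determined rules.

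### 6.2 Future work and limitations

For TT's Theorem 3.6 taken alone, we only compress the existing count. The substantive gain is in Theorem A.13 and its companion results.

These theorems count permutations of a parameter and do not say which parameters training will produce. Thorstad [2026] questions how much such counts imply about real agents, and a shorter proof does not settle that question. It would be useful to know when approximately interchangeable scores still give a tendency.

### 6.3 Conclusion

The small option set is favored only if it beats all of its copies, and the large set is favored whenever one of those copies wins. Symmetry gives every contestant the same number of wins, which accounts for the factor $n$.

## Broader impacts

This work is mathematical. A shorter proof should make the assumptions behind power-seeking arguments easier to inspect.

## Appendix A Tendencies under weaker symmetry

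TT's Lemma B.9 allows enlarged copies, and the same count covers it. Let $\Theta$ be closed under $S_d$. Suppose that:

- The involutions satisfy $\phi_iA\subseteq B_i^\star\subseteq B$, and $\phi_iB_j^\star=B_j^\star$ for $i\ne j$.
- The function $f(X\mid\theta)$ is nondecreasing in $X$, and $f(X\mid\theta)\le f(\phi_iX\mid\phi_i\theta)$.

Take $s_0=f(A\mid\cdot)$ and $s_i=f(B_i^\star\mid\cdot)$, which satisfy the bounds of Theorem 3.4. For $j\notin\{0,i\}$, the hypotheses give

$$s_i(\phi_i\theta)\ge s_0(\theta),\qquad s_0(\phi_i\theta)\le s_i(\theta),\qquad s_j(\phi_i\theta)\le s_j(\theta).$$

Hence $\phi_iW_0\subseteq W_i$. This inclusion was the only use of symmetry in Theorem 3.4, so its conclusion still holds.

**Remark.** We do not reprove TT's Lemma B.7, because as printed it fails in the presence of ties. Let $n=1$ and $B_1^\star=B$, and let $\phi_1$ swap the two points of $\Theta=\{x,y\}$. Set $f(B\mid x)=0$ and $f(A\mid x)=f(A\mid y)=f(B\mid y)=1$. All four hypotheses hold, yet $|O_A|=1$ and $|O_B|=0$.

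The printed proof applies the lemma's first hypothesis at a point where its premise may fail. TT's Lemma B.9 supplies that inequality unconditionally, so their Theorem A.13 is unaffected.

## Appendix B Fractional numbers of copies

TT's Conjecture D.13 predicts a ratio of $n/m$ when $A$ consists of $m$ blocks and $B$ contains $n$ such blocks. It concerns finite sets and the function

$$f(X\mid\mathcal D)=\mathbb P_{u\sim\mathcal D}\Big(\max_{x\in X}x^\top u\ge\max_{c\in C}c^\top u\Big).$$

The conjecture needs a condition on $C$. For $m=n=1$, $A=C=\{e_1\}$, and $B=\{e_2\}$, the orbit of the point mass at $(1,0)$ has $|O_A|=1$ and $|O_B|=0$.

We add the invariance assumed in Theorem 4.3, and take $n\ge m$ because TT define tendencies only for ratios of at least $1$. The proof uses Katona's [1972] cycle method. Its combinatorial core is a case of Zhang's [2011] bound on neighborhoods of independent sets, which we prove directly.

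**Proposition B.1** (Fractional tendencies). *Let $n\ge m\ge1$, $A=A_1\cup\dots\cup A_m$, and $B\supseteq B_1\cup\dots\cup B_n$. Suppose that for all $j,i$, some involution swaps $A_j$ with $B_i$ and preserves $C$ and each other block. Then $|O_B|\ge\frac nm|O_A|$ for every orbit in $\Delta(\mathbb R^d)$.*

*Proof.* List the blocks $A_1,\dots,A_m,B_1,\dots,B_n$ as $X_1,\dots,X_N$, with indices modulo $N=m+n$. The given transpositions connect all indices, so they generate every permutation of the indices. Some product $\psi$ of the involutions therefore satisfies $\psi X_k=X_{k+1}$ for all $k$, and $\psi C=C$. Put

$$Y_t=X_{t+1}\cup\dots\cup X_{t+m},\qquad Z_t=X_{t+m+1}\cup\dots\cup X_{t+N}.$$

Fix $\mathcal D$ and omit it from the notation. Let $H=\{t:f(Y_t)>f(Z_t)\}$ and $L=\{t:f(Y_t)<f(Z_t)\}$. For $t\in H$ and $m\le r\le n$, we have $Y_{t+r}\subseteq Z_t$ and $Y_t\subseteq Z_{t+r}$, so

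$$f(Y_{t+r})\le f(Z_t)<f(Y_t)\le f(Z_{t+r}).$$

Thus $H+\{m,\dots,n\}\subseteq L$.

Suppose $H$ is nonempty, so that $L\ne\mathbb Z_N$. Adding $\{0,1\}$ to a nonempty proper subset of $\mathbb Z_N$ enlarges it, so $|L|\ge|H|+n-m$. Since $|H|+|L|\le m+n$, this forces $|H|\le m$. Therefore $|L|\ge|H|+(n-m)|H|/m=\frac nm|H|$. This bound also holds when $H$ is empty.

Sum the bound over an orbit. By (1), replacing $\mathcal D$ with $\psi\mathcal D$ shifts $H$ and $L$ by one. So all indices lie in $H$ equally often, and likewise for $L$. Hence $0\in L$ at least $n/m$ times as often as $0\in H$. Finally, $Y_0=A$ and $Z_0\subseteq B$, so $\mathcal D\in O_A$ implies $0\in H$, and $0\in L$ implies $\mathcal D\in O_B$. ∎
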